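\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\g{\mathbf{g}}\def\m{\mathbf{m}}
\def\vv{\mathbf{v}}\def\uu{\mathbf{u}}\def\e{\mathbf{e}}\def\h{\mathbf{h}}
\def\dd{\boldsymbol{\delta}}\def\DD{\mathbf{D}}\def\PP{\mathbf{P}}\def\II{\mathbf{I}}
\def\E{\mathbb{E}}\def\AAA{\mathbb{A}}\def\GGG{\mathbb{G}}\def\MMM{\mathbb{M}}
\def\FF{\mathcal{F}}\def\OO{\mathcal{O}}\def\hG{\hat{G}}
\def\la{\langle}\def\ra{\rangle}

\title{A Short Proof of the Noise-Adaptive Rates of OptEMA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OptEMA is an Adam-style method whose averaging weights and stepsizes are computed from the observed gradients. Yuan (2026) proved that its two variants, OptEMA-M and OptEMA-V, reduce the averaged gradient norm at the rate $\widetilde{\OO}(T^{-1/2}+\sigma^{1/2}T^{-1/4})$. We give a short, self-contained proof with the same assumptions, parameter ranges and powers of $\ln T$. Both variants are handled by one descent inequality, in which each step is paired with the gradient at its endpoint. For OptEMA-M we add a pathwise regret bound for the momentum, after which the dependence of the weight on the current sample costs only an additive constant. For OptEMA-V we add one summation by parts. The proof also shows that the logarithms disappear when $\sigma=0$.
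\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:main}
\min_{\x\in\mathbb{R}^n} f(\x):=\E_{\xi\sim\mathcal{D}}[f(\x;\xi)],
\end{equation}
in which $f$ is smooth, need not be convex, and is accessed through one stochastic gradient per iteration. The noise has variance at most $\sigma^2$. Progress after $T$ iterations is measured by $\E[\frac1T\sum_{t=1}^T\|\nabla f(\x_t)\|]$.

\paragraph{The OptEMA Guarantees.} Yuan \cite{yuan} designed two methods for \eqref{eq:main} that keep the exponential moving averages (EMAs) of Adam \cite{adam} but choose one of the two EMA weights by a rule of AdaGrad-Norm type. The main result of \cite{yuan} bounds the above measure by
\begin{align*}
&\OO\big(T^{-1/2}\ln^2(e+T)+\sqrt{\sigma}\,T^{-1/4}\ln(e+T)\big)&&\text{for OptEMA-M},\\
&\OO\big(T^{-1/2}\ln(e+T)+\sqrt{\sigma}\,T^{-1/4}\ln^{1/2}(e+T)\big)&&\text{for OptEMA-V}.
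\end{align*}
Neither method is given $\sigma$, $T$ or the smoothness constant.

\paragraph{Where the Difficulty Lies.} The weight and the stepsize at time $t$ depend on the sample drawn at time $t$, so the noise terms do not have mean zero. The proof in \cite{yuan} corrects for this in every iteration and obtains recursions between expectations. It then needs further lemmas to sum the corrections, to pass from first to second moments, and to unroll the momentum.

\paragraph{Motivation and Contributions.} We sum along the sample path first and take expectations afterwards. Most of that machinery then becomes unnecessary.
\begin{itemize}
\item \textbf{A regret bound for OptEMA-M.} We treat the momentum $\m_{t-1}$ and the true gradient $\nabla f(\x_t)$ as competing forecasts of the next stochastic gradient. Expanding one square bounds the weighted regret of the momentum on almost every path. Since the weights are monotone, all of them can be delayed by one step at a constant total cost. What remains is the tracking error plus a martingale, which gives its first and second moments together.
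\item \textbf{A summation by parts for OptEMA-V.} We solve the EMA update for the stochastic gradient and sum by parts. No recursion is unrolled and no double sum appears.
\item \textbf{A common beginning and end.} The variants share their elementary bounds, their descent inequality and their final step. The proof has six short lemmas with explicit constants, against nineteen in \cite{yuan}. It also gives the rate $\OO(T^{-1/2})$ when $\sigma=0$.
\end{itemize}

\paragraph{Organization.} Section~\ref{sect:related} credits earlier work. Sections~\ref{sect:prel} and~\ref{sect:alg} fix the setting and recall the algorithms. Section~\ref{sect:rate} contains the lemmas and theorems, and Section~\ref{sect:conc} concludes. All proofs are given in full in the appendix.

\section{Related Work}\label{sect:related}

The tools we use are known. Our contribution is to combine them so that the closed-loop weights need almost no separate analysis.

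\paragraph{The Original Analysis.} To our knowledge, \cite{yuan} contains the only earlier proof of these rates. We keep several of its ideas and reprove them here: the elementary bounds on the EMAs, the use of a second moment of the tracking error to handle the minimum in the OptEMA-M stepsize, the use of the previous preconditioner for OptEMA-V together with the bound on its increment, and the final self-bounding inequality.

\paragraph{AdaGrad-Norm.} Logarithmic bounds on self-normalized sums and predictable substitutes for the stepsize are standard in the study of AdaGrad-Norm \cite{ward,faw}. Wang et al.\ \cite{wang23} shortened that analysis by delaying the stepsize and telescoping the error. They also obtained a rate without logarithms when there is no additive noise. We apply the same delay to the momentum weight.

\paragraph{Momentum as a Tracker.} Wang, Fang and Liu \cite{wang17} gave a recursion for the mean squared error of a moving average. Guo et al.\ \cite{guo} combined it with a descent inequality that retains both the gradient and the momentum, and so analyzed Adam-style methods with prescribed weights. Data-dependent weights appear in STORM$^+$ \cite{levy}, under smoothness of the individual losses. Our tracking bound is the usual distance-to-comparator calculation for online gradient descent \cite{zinkevich,hazan}, applied to the squared loss with a moving comparator.

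\paragraph{Constant Momentum.} Alacaoglu et al.\ \cite{alacaoglu} solved the EMA update for the gradient and telescoped the result, in order to analyze AMSGrad and related methods. Our summation by parts is their device, used here with a preconditioner that is not monotone.

\paragraph{Summary.} Table~\ref{tab:main} shows what replaces each main step of the original proof.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{The two proofs compared.}\label{tab:main}
\medskip
\begin{tabular}{|p{3.2cm}|p{6.6cm}|p{4.9cm}|}
\hline
Task & Proof in \cite{yuan} & This paper\\
\hline\hline
Descent & Two inequalities for OptEMA-M and a history-dependent one for OptEMA-V & One inequality (Lemma~\ref{lem:descent})\\
\hline
Weight depends on the current sample (M) & Three-way split of the cross term, ratio and squared-increment bounds for the weight, and a noise domination lemma & Monotonicity of the weight, in the single line \eqref{eq:delay}\\
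\hline
Second moment of the tracking error (M) & Recursion with a predictable multiplier, applied to the accumulated error & Orthogonality of martingale increments\\
\hline
Fixed momentum (V) & Unrolled recursion, residual terms and an accumulation lemma & Summation by parts \eqref{eq:abel}\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sect:prel}

The initial point $\x_1$ is fixed and the samples $\xi_1,\xi_2,\dots$ are i.i.d. Write $\g_t:=\nabla f(\x_t;\xi_t)$ and let $\FF_t$ be generated by $\xi_1,\dots,\xi_t$. The four assumptions are those of \cite{yuan}.

\begin{assumption}[Lower bound]\label{ass:F}
The value $f_*:=\inf_{\x}f(\x)$ is finite.
\end{assumption}

\begin{assumption}[Noise]\label{ass:sigma}
At every $\x$, the vector $\nabla f(\x;\xi)$ has mean $\nabla f(\x)$ and satisfies $\E\|\nabla f(\x;\xi)-\nabla f(\x)\|^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:L}
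The map $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Gradient bound]\label{ass:BG}
Almost surely, $\|\g_t\|\le\hG$ for every $t\ge1$.
\end{assumption}

\begin{remark}
Jensen's inequality gives $\|\nabla f(\x_t)\|\le\hG$. Integrating $\nabla f$ along a segment gives the standard two-sided bound \cite[Lemma 1.2.3]{nesterov}
\begin{equation}\label{eq:taylor}
|f(\y)-f(\x)-\la\nabla f(\x),\y-\x\ra|\le\tfrac L2\|\y-\x\|^2 .
\end{equation}
\end{remark}

\paragraph{Notation.} Squares, roots and quotients of vectors are taken by coordinates. Vectors carry the Euclidean norm and matrices the operator norm. A quantity indexed by $t$ is \emph{predictable} if it is $\FF_{t-1}$-measurable. We put
\[
\nabla_t:=\nabla f(\x_t),\quad \e_t:=\g_t-\nabla_t,\quad
\AAA_t:=\sum_{i=1}^t\|\nabla_i\|^2,\quad
\GGG_t:=\sum_{i=1}^t\|\g_i\|^2,\quad
\MMM_t:=\sum_{i=1}^t\|\m_i\|^2,
\]
where $\m_i$ is the momentum defined below. Thus $\E[\e_t\mid\FF_{t-1}]=\mathbf 0$, $\E\|\e_t\|^2\le\sigma^2$ and $\|\e_t\|\le2\hG$. Inequalities between random variables hold almost surely.

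\section{The OptEMA Algorithms}\label{sect:alg}

The algorithms of \cite{yuan} take parameters $\theta>0$, $\tau\in[0,1]$ and $\varepsilon,\alpha,\beta\in(0,1]$. They start from $\x_0=\x_1$, $\m_0=\vv_0=\mathbf 0$ and $\rho_0=\alpha_0=\gamma_0=1$. For $t\ge1$ they compute
\begin{align*}
\rho_t&=\sqrt{\frac{1+\tau\GGG_t/t}{1+\GGG_t}},&
\m_t&=(1-\alpha_t)\m_{t-1}+\alpha_t\g_t,\\
\vv_t&=(1-\beta_t)\vv_{t-1}+\beta_t\g_t^2,&
\x_{t+1}&=\x_t-\theta\gamma_t\frac{\m_t}{\varepsilon+\sqrt{\vv_t}},
\end{align*}
with the weights and stepsizes
\begin{align*}
\textbf{OptEMA-M:}\quad&\alpha_t=\rho_t,&&\beta_t=\beta,&&\gamma_t=\min\Big(\alpha_t,\sqrt{\alpha_t/(1+\MMM_t)}\Big);\\
\textbf{OptEMA-V:}\quad&\alpha_t=\alpha,&&\beta_t=\rho_t,&&\gamma_t=(1+\MMM_t)^{-1/2}.
\end{align*}
Both formulas for $\gamma_t$ remain true at $t=0$. Define
\[
\PP_t:=\mathrm{Diag}\Big(\frac1{\varepsilon+\sqrt{\vv_t}}\Big),\qquad
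\DD_t:=\theta\gamma_t\PP_t,\qquad
\mu:=\frac{\theta}{\varepsilon+\hG},\qquad \nu:=\frac\theta\varepsilon,
\]
so that $\x_t-\x_{t+1}=\DD_t\m_t$ for all $t\ge0$. The first lemma lists the elementary facts we need.

\begin{lemma}[Basic Bounds]\label{lem:basic}
(Proof in Appendix~\ref{app:basic}) Both variants satisfy the following for all $t\ge0$.
\begin{enumerate}[label=\textbf{(\alph*)},itemsep=2pt]
\item The sequences $\rho_t,\alpha_t,\gamma_t$ lie in $(0,1]$ and are non-increasing, and $1\le\rho_t^2(1+\GGG_t)\le1+\hG^2$.
\item $\|\m_t\|\le\hG$, the entries of $\vv_t$ lie in $[0,\hG^2]$, and $\mu\gamma_t\II\preceq\DD_t\preceq\nu\gamma_t\II$. In particular, $\|\x_t-\x_{t+1}\|\le\nu\gamma_t\|\m_t\|$.
\item $\alpha_t\|\m_t\|^2+\sum_{i=1}^t\alpha_i^2\|\m_{i-1}\|^2\le\sum_{i=1}^t\alpha_i^2\|\g_i\|^2$.
\item $\sum_{i=1}^t\frac{\|\g_i\|^2}{1+\GGG_i}\le\ln(1+\GGG_t)$ and $\sum_{i=1}^t\frac{\|\m_i\|^2}{1+\MMM_i}\le\ln(1+\MMM_t)$.
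\end{enumerate}
\end{lemma}

\section{Convergence Guarantees}\label{sect:rate}

Assumptions~\ref{ass:F}--\ref{ass:BG} are in force throughout.

\paragraph{Notation.} Fix $T\ge1$. Let $\ell$ be any deterministic number with $\ell\ge\ln(e+\GGG_T+\MMM_T)$ almost surely. Then $\ell\ge1$, and $\ell$ bounds both sums in Lemma~\ref{lem:basic}(d) for $t\le T$. In the two theorems we take
\begin{equation}\label{eq:ell}
\ell=\ln(e+2\hG^2T)=\OO(\ln(e+T)).
\end{equation}
No constant below depends on $T$, $\sigma$ or $n$. For fixed $T$, every random variable whose expectation we take is bounded.

\medskip
Two lemmas serve both variants. The first pairs the step from $\x_{t-1}$ to $\x_t$ with the gradient at $\x_t$. All three factors in each summand are then predictable.

\begin{lemma}[Endpoint Descent]\label{lem:descent}
(Proof in Appendix~\ref{app:descent}) With $C_1:=f(\x_1)-f_*+L\nu^2/2$,
\[
\sum_{t=1}^T\la\nabla_t,\DD_{t-1}\m_{t-1}\ra\le C_1\ell .
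\]
\end{lemma}

The second identifies the one quantity that has to be bounded.

\begin{lemma}[From Normalized Energy to a Rate]\label{lem:close}
(Proof in Appendix~\ref{app:close}) If $K\ge1$ and $\E[\AAA_T/\sqrt{1+\GGG_T}]\le K$, then
\[
\E\Big[\frac1T\sum_{t=1}^T\|\nabla_t\|\Big]\le 2K\,T^{-1/2}+\sqrt{K\sigma}\,T^{-1/4}.
\]
\end{lemma}

We will obtain $K=\OO(\ell^2)$ for OptEMA-M and $K=\OO(\ell)$ for OptEMA-V. In each case the task is to replace $\m_{t-1}$ by $\nabla_t$ in Lemma~\ref{lem:descent}, and the tool is the EMA update in the form
\begin{equation}\label{eq:ema}
\m_t-\m_{t-1}=\alpha_t(\g_t-\m_{t-1}).
\end{equation}

\subsection{Analysis for OptEMA-M}\label{sect:M}

Equation \eqref{eq:ema} is a gradient step of size $\alpha_t$ on the loss $\m\mapsto\frac12\|\m-\g_t\|^2$. Let $\uu_t:=\m_{t-1}-\nabla_t$, which is predictable. The regret of the forecast $\m_{t-1}$ against the forecast $\nabla_t$ is
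\begin{equation}\label{eq:regret}
r_t:=\|\m_{t-1}-\g_t\|^2-\|\nabla_t-\g_t\|^2=\|\uu_t\|^2-2\la\uu_t,\e_t\ra .
\end{equation}
We bound $\sum_t\alpha_tr_t$ along the path and then replace $\alpha_t$ by $\alpha_{t-1}$.

\begin{lemma}[Pathwise Tracking]\label{lem:track}
(Proof in Appendix~\ref{app:track}) For OptEMA-M, let
\[
U:=\sum_{t=1}^T\alpha_{t-1}\|\uu_t\|^2,\qquad
N:=\sum_{t=1}^T\alpha_{t-1}\la\uu_t,\e_t\ra,\qquad
C_2:=6+11\hG^2+4L^2\nu^2 .
\]
Then $U\le C_2\ell+2N$, and $\E[U^2]\le3C_2^2\ell^2$.
\end{lemma}

Polarizing the inner product in Lemma~\ref{lem:descent} now controls the gradients and the momenta at once.

\begin{lemma}[Normalized Energy of OptEMA-M]\label{lem:M}
(Proof in Appendix~\ref{app:M}) For OptEMA-M, let $S:=1+\AAA_T+\MMM_{T-1}$ and $C_M:=\big(1+2(C_1+\nu C_2)/\mu\big)^2$. Then $\E[S/\sqrt{1+\GGG_T}]\le C_M\ell^2$.
\end{lemma}

\begin{theorem}[Yuan \cite{yuan}]\label{the:M}
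(Proof in Appendix~\ref{app:the:M}) Under Assumptions~\ref{ass:F}--\ref{ass:BG}, OptEMA-M satisfies
\[
\E\Big[\frac1T\sum_{t=1}^T\|\nabla f(\x_t)\|\Big]
\le\OO\big(T^{-1/2}\ln^2(e+T)+\sqrt\sigma\,T^{-1/4}\ln(e+T)\big).
\]
The bound also holds for $\E\|\nabla f(\x_R)\|$, where $R$ is uniform on $\{1,\dots,T\}$ and independent of the samples.
\end{theorem}

\subsection{Analysis for OptEMA-V}\label{sect:V}

With a fixed weight $\alpha$, the momentum need not approach the gradient. Instead, the predictable vector $\h_t:=\DD_{t-1}\nabla_t$ changes slowly. By \eqref{eq:ema},
\begin{equation}\label{eq:split}
\sum_{t=1}^T\la\h_t,\g_t\ra=\sum_{t=1}^T\la\h_t,\m_{t-1}\ra+\frac1\alpha\sum_{t=1}^T\la\h_t,\m_t-\m_{t-1}\ra .
\end{equation}
In expectation, the left side is a weighted sum of squared gradients. The first sum on the right is the one in Lemma~\ref{lem:descent}, and the second is summed by parts.

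\begin{lemma}[Normalized Energy of OptEMA-V]\label{lem:V}
(Proof in Appendix~\ref{app:V}) Let
\[
\kappa:=\frac{\theta\hG(1+\hG^2)^{1/4}}{\varepsilon^2},\qquad
C_3:=\nu\hG^2+L\nu^2+\frac{\kappa^2}{2\alpha\mu},\qquad
C_V:=1+\frac2\mu\Big(C_1+\frac{C_3}\alpha\Big).
\]
Then OptEMA-V satisfies $\MMM_T\le\GGG_T$ and $\E[\AAA_T/\sqrt{1+\GGG_T}]\le C_V\ell$.
\end{lemma}

\begin{theorem}[Yuan \cite{yuan}]\label{the:V}
(Proof in Appendix~\ref{app:the:V}) Under Assumptions~\ref{ass:F}--\ref{ass:BG}, OptEMA-V satisfies
\[
\E\Big[\frac1T\sum_{t=1}^T\|\nabla f(\x_t)\|\Big]
\le\OO\big(T^{-1/2}\ln(e+T)+\sqrt\sigma\,T^{-1/4}\ln^{1/2}(e+T)\big).
\]
The bound also holds for $\E\|\nabla f(\x_R)\|$, with $R$ as in Theorem~\ref{the:M}.
\end{theorem}

Without noise, a smaller choice of $\ell$ sharpens both theorems.

\begin{corollary}[Zero Noise]\label{cor:zero}
(Proof in Appendix~\ref{app:zero}) If $\sigma=0$, both variants satisfy $\sum_{t=1}^\infty\|\nabla f(\x_t)\|^2=\OO(1)$, and hence $\frac1T\sum_{t=1}^T\|\nabla f(\x_t)\|=\OO(T^{-1/2})$.
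\end{corollary}

\section{Conclusion}\label{sect:conc}

The OptEMA rates follow from one descent inequality, combined with a regret bound for OptEMA-M and a summation by parts for OptEMA-V. The proof uses only two properties of the schedule $\rho_t$: it is non-increasing, and it is comparable to $(1+\GGG_t)^{-1/2}$. It therefore covers every $\FF_t$-adapted schedule that satisfies Lemma~\ref{lem:basic}(a). Like the original proof, it needs bounded stochastic gradients, and it does not settle the question raised in \cite{yuan} of removing that assumption.

\clearpage
\appendix
\section*{Appendix}

Appendix~\ref{app:sect:shared} proves the three shared lemmas. Appendices~\ref{app:sect:M} and~\ref{app:sect:V} prove the results of Sections~\ref{sect:M} and~\ref{sect:V}.

\section{Proofs of the Supporting Lemmas}\label{app:sect:shared}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

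\paragraph{Part (a).} For $t\ge1$, the quantity $1-\rho_t^2=(1-\frac\tau t)\cdot\frac{\GGG_t}{1+\GGG_t}$ is a product of two nonnegative non-decreasing sequences, and it is less than $1$. So $\rho_t$ is non-increasing in $(0,1]$, and $\alpha_t$ and $\gamma_t$ inherit this from their definitions. Also, $\rho_t^2(1+\GGG_t)=1+\tau\GGG_t/t\in[1,1+\hG^2]$.

\paragraph{Part (b).} The vector $\m_t$ is a convex combination of $\mathbf 0,\g_1,\dots,\g_t$, and $\vv_t$ is a convex combination of $\mathbf 0,\g_1^2,\dots,\g_t^2$. This gives the first two claims and places the diagonal entries of $\theta\PP_t$ in $[\mu,\nu]$.

\paragraph{Part (c).} Convexity gives $\|\m_i\|^2\le(1-\alpha_i)\|\m_{i-1}\|^2+\alpha_i\|\g_i\|^2$. Multiplying by $\alpha_i$ and using $\alpha_i\le\alpha_{i-1}$, we get
\[
\alpha_i\|\m_i\|^2-\alpha_{i-1}\|\m_{i-1}\|^2+\alpha_i^2\|\m_{i-1}\|^2\le\alpha_i^2\|\g_i\|^2 .
\]
Sum over $i\le t$ and use $\m_0=\mathbf 0$.

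\paragraph{Part (d).} Since $1-y\le\ln(1/y)$ for $y>0$, we have $\frac{\|\g_i\|^2}{1+\GGG_i}\le\ln\frac{1+\GGG_i}{1+\GGG_{i-1}}$, which telescopes. The same holds for $\m_i$ and $\MMM_i$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Apply \eqref{eq:taylor} with $\x=\x_t$ and $\y=\x_{t-1}$. By Lemma~\ref{lem:basic}(b),
\[
\la\nabla_t,\DD_{t-1}\m_{t-1}\ra\le f(\x_{t-1})-f(\x_t)+\tfrac{L\nu^2}{2}\gamma_{t-1}^2\|\m_{t-1}\|^2 .
\]
Sum over $t\le T$. The function values contribute at most $f(\x_1)-f_*$. In both variants $\gamma_t^2\le1/(1+\MMM_t)$, so by Lemma~\ref{lem:basic}(d) the last terms contribute at most $L\nu^2\ell/2$. \qed

\subsection{Proof of Lemma~\ref{lem:close}}\label{app:close}

Let $z:=\E\sqrt{\AAA_T}$. The triangle inequality in $\mathbb{R}^{nT}$ gives $\sqrt{1+\GGG_T}\le1+\sqrt{\AAA_T}+(\sum_{t=1}^T\|\e_t\|^2)^{1/2}$. By Jensen's inequality, the last term has mean at most $\sigma\sqrt T$. Cauchy--Schwarz now yields
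\[
z^2\le\E\Big[\frac{\AAA_T}{\sqrt{1+\GGG_T}}\Big]\cdot\E\sqrt{1+\GGG_T}\le Kz+K(1+\sigma\sqrt T).
\]
For $a,b\ge0$, the inequality $z^2\le az+b$ implies $z\le a+\sqrt b$. Hence $z\le2K+\sqrt{K\sigma}\,T^{1/4}$. Finally, $\frac1T\sum_{t=1}^T\|\nabla_t\|\le\sqrt{\AAA_T/T}$. \qed

\section{Proofs for Section~\ref{sect:M}}\label{app:sect:M}

\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

\paragraph{Bounding the regret.} Let $\dd_t:=\nabla_t-\nabla_{t+1}$. By \eqref{eq:ema}, $\uu_{t+1}-\uu_t=\alpha_t(\g_t-\m_{t-1})+\dd_t$, and $\g_t-\m_{t-1}=\e_t-\uu_t$. Therefore
\begin{align}
\|\uu_{t+1}\|^2-\|\uu_t\|^2
&=2\alpha_t\la\uu_t,\e_t-\uu_t\ra+2\la\uu_t,\dd_t\ra+\|\alpha_t\g_t-\alpha_t\m_{t-1}+\dd_t\|^2\nonumber\\
&\le-\alpha_tr_t+3\alpha_t^2\big(\|\g_t\|^2+\|\m_{t-1}\|^2\big)+4\|\dd_t\|^2/\alpha_t,\label{eq:step}
\end{align}
where we used $2\la\uu_t,\dd_t\ra\le\alpha_t\|\uu_t\|^2+\|\dd_t\|^2/\alpha_t$, the bound $\|\mathbf a+\mathbf b+\mathbf c\|^2\le3(\|\mathbf a\|^2+\|\mathbf b\|^2+\|\mathbf c\|^2)$, and $\alpha_t\le1$. Since $\alpha_t=\rho_t$, parts (c), (a) and (d) of Lemma~\ref{lem:basic} give
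\[
\sum_{t=1}^T\alpha_t^2\|\m_{t-1}\|^2\le\sum_{t=1}^T\alpha_t^2\|\g_t\|^2\le(1+\hG^2)\ell .
\]
Since $\|\dd_t\|\le L\nu\gamma_t\|\m_t\|$ and $\gamma_t^2/\alpha_t\le1/(1+\MMM_t)$, part (d) also gives $\sum_{t=1}^T\|\dd_t\|^2/\alpha_t\le L^2\nu^2\ell$. Summing \eqref{eq:step} and using $\|\uu_1\|=\|\nabla_1\|\le\hG$, we obtain
\[
\sum_{t=1}^T\alpha_tr_t\le\hG^2+\big(6+6\hG^2+4L^2\nu^2\big)\ell .
\]

\paragraph{Delaying the weights.} By \eqref{eq:regret}, $r_t\le\|\m_{t-1}-\g_t\|^2\le4\hG^2$. The differences $\alpha_{t-1}-\alpha_t$ are nonnegative and sum to at most $1$. Hence
\begin{equation}\label{eq:delay}
U-2N=\sum_{t=1}^T\alpha_{t-1}r_t\le\sum_{t=1}^T\alpha_tr_t+4\hG^2\le C_2\ell .
\end{equation}

\paragraph{Taking moments.} The vector $\alpha_{t-1}\uu_t$ is predictable, so the summands of $N$ are bounded martingale differences. Thus $\E N=0$, and \eqref{eq:delay} gives $\E U\le C_2\ell$. By orthogonality, $\alpha_{t-1}\le1$ and $\|\e_t\|\le2\hG$,
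\[
\E[N^2]=\sum_{t=1}^T\E\big[\alpha_{t-1}^2\la\uu_t,\e_t\ra^2\big]\le4\hG^2\,\E U\le4\hG^2C_2\ell .
\]
Squaring $0\le U\le C_2\ell+2N$ and taking expectations gives $\E[U^2]\le C_2^2\ell^2+16\hG^2C_2\ell\le3C_2^2\ell^2$. \qed

\subsection{Proof of Lemma~\ref{lem:M}}\label{app:M}

By polarization, Lemma~\ref{lem:basic}(b) and $\gamma_{T-1}\le\gamma_{t-1}\le\alpha_{t-1}$, we have for $1\le t\le T$
\begin{align*}
2\la\nabla_t,\DD_{t-1}\m_{t-1}\ra
&=\la\nabla_t,\DD_{t-1}\nabla_t\ra+\la\m_{t-1},\DD_{t-1}\m_{t-1}\ra-\la\uu_t,\DD_{t-1}\uu_t\ra\\
&\ge\mu\gamma_{T-1}\big(\|\nabla_t\|^2+\|\m_{t-1}\|^2\big)-\nu\alpha_{t-1}\|\uu_t\|^2 .
\end{align*}
Sum over $t$ and apply Lemma~\ref{lem:descent}. As $\gamma_{T-1}\le1$, this gives
\[
\gamma_{T-1}S\le Y:=1+(2C_1\ell+\nu U)/\mu .
\]
Put $q:=\alpha_{T-1}S$. Since $1+\MMM_{T-1}\le S$, the stepsize rule gives $\gamma_{T-1}S\ge\min(q,\sqrt q)$. Hence $q\le\max(Y,Y^2)=Y^2$. By Lemma~\ref{lem:basic}(a), $\alpha_{T-1}\ge\rho_T\ge(1+\GGG_T)^{-1/2}$, so
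\[
\E\Big[\frac{S}{\sqrt{1+\GGG_T}}\Big]\le\E[Y^2]\le\Big(1+\frac{2C_1\ell+\nu\sqrt{\E[U^2]}}{\mu}\Big)^2\le C_M\ell^2 .
\]
The last two steps use Minkowski's inequality and Lemma~\ref{lem:track}. \qed

\subsection{Proof of Theorem~\ref{the:M}}\label{app:the:M}

Take $\ell$ as in \eqref{eq:ell}. Since $\AAA_T\le S$, Lemma~\ref{lem:M} allows $K=C_M\ell^2$ in Lemma~\ref{lem:close}. Thus
\[
\E\|\nabla f(\x_R)\|=\E\Big[\frac1T\sum_{t=1}^T\|\nabla_t\|\Big]\le2C_M\ell^2\,T^{-1/2}+\sqrt{C_M\sigma}\,\ell\,T^{-1/4},
\]
where the equality holds because $R$ is uniform and independent of the samples. \qed

\section{Proofs for Section~\ref{sect:V}}\label{app:sect:V}

\subsection{Proof of Lemma~\ref{lem:V}}\label{app:V}

Let $H:=\sum_{t=1}^T\gamma_{t-1}\|\nabla_t\|^2$. With the constant weight $\alpha\le1$, Lemma~\ref{lem:basic}(c) gives $\MMM_t\le\GGG_t$ for every $t$. So $\gamma_t\ge(1+\GGG_t)^{-1/2}$, and Lemma~\ref{lem:basic}(a) yields
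\begin{equation}\label{eq:compare}
\rho_t\le(1+\hG^2)^{1/2}\gamma_t,\qquad \AAA_T/\sqrt{1+\GGG_T}\le H .
\end{equation}
It remains to bound $\E H$.

\paragraph{Bounding the increments of $\h_t$.} For $a,b\ge0$ we have $|(\varepsilon+\sqrt a)^{-1}-(\varepsilon+\sqrt b)^{-1}|\le\varepsilon^{-2}\sqrt{|a-b|}$. Each entry of $\vv_t-\vv_{t-1}=\rho_t(\g_t^2-\vv_{t-1})$ is at most $\rho_t\hG^2$ in absolute value. With \eqref{eq:compare}, this shows $\theta\|\PP_{t-1}-\PP_t\|\le\kappa\sqrt{\gamma_t}$. Now write
\[
\h_t-\h_{t+1}=(\gamma_{t-1}-\gamma_t)\theta\PP_{t-1}\nabla_t+\gamma_t\theta(\PP_{t-1}-\PP_t)\nabla_t+\DD_t(\nabla_t-\nabla_{t+1}).
\]
Lemma~\ref{lem:basic}(b) and smoothness give
\begin{align*}
\la\h_t-\h_{t+1},\m_t\ra
&\le\nu\hG^2(\gamma_{t-1}-\gamma_t)+\kappa\gamma_t^{3/2}\|\nabla_t\|\|\m_t\|+L\nu^2\gamma_t^2\|\m_t\|^2\\
&\le\nu\hG^2(\gamma_{t-1}-\gamma_t)+\frac{\alpha\mu}2\gamma_{t-1}\|\nabla_t\|^2+\Big(L\nu^2+\frac{\kappa^2}{2\alpha\mu}\Big)\gamma_t^2\|\m_t\|^2,
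\end{align*}
where the second step uses Young's inequality and $\gamma_t\le\gamma_{t-1}$.

\paragraph{Summing by parts.} We have $\la\h_T,\m_T\ra\le\nu\hG^2\gamma_{T-1}$ and $\sum_{t=1}^{T-1}(\gamma_{t-1}-\gamma_t)=1-\gamma_{T-1}$. Lemma~\ref{lem:basic}(d) gives $\sum_{t=1}^T\gamma_t^2\|\m_t\|^2\le\ell$. Since $\m_0=\mathbf 0$, it follows that
\begin{equation}\label{eq:abel}
\sum_{t=1}^T\la\h_t,\m_t-\m_{t-1}\ra=\la\h_T,\m_T\ra+\sum_{t=1}^{T-1}\la\h_t-\h_{t+1},\m_t\ra\le\frac{\alpha\mu}2H+C_3\ell .
\end{equation}

\paragraph{Taking expectations.} We conclude that
\[
\mu\,\E H\le\E\sum_{t=1}^T\la\h_t,\nabla_t\ra=\E\sum_{t=1}^T\la\h_t,\g_t\ra\le\Big(C_1+\frac{C_3}\alpha\Big)\ell+\frac\mu2\,\E H .
\]
The first step uses $\DD_{t-1}\succeq\mu\gamma_{t-1}\II$, and the second uses the predictability of $\h_t$. The third inserts Lemma~\ref{lem:descent} and \eqref{eq:abel} into \eqref{eq:split}. As $\E H$ is finite, rearranging gives $\E H\le C_V\ell$. \qed

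\subsection{Proof of Theorem~\ref{the:V}}\label{app:the:V}

Take $\ell$ as in \eqref{eq:ell}. Lemma~\ref{lem:V} allows $K=C_V\ell$ in Lemma~\ref{lem:close}, so
\[
\E\|\nabla f(\x_R)\|=\E\Big[\frac1T\sum_{t=1}^T\|\nabla_t\|\Big]\le2C_V\ell\,T^{-1/2}+\sqrt{C_V\sigma\ell}\;T^{-1/4},
\]
which is the claimed bound. \qed

\subsection{Proof of Corollary~\ref{cor:zero}}\label{app:zero}

When $\sigma=0$, the trajectory is deterministic and $\GGG_T=\AAA_T$. We may therefore take $\ell=\ln(e+\AAA_T+\MMM_T)$. For OptEMA-M, we have $1+\GGG_T\le S$ and $\AAA_T+\MMM_T\le S+\hG^2$. For OptEMA-V, we have $\MMM_T\le\AAA_T$. Lemmas~\ref{lem:M} and~\ref{lem:V} then give, respectively,
\[
\sqrt S\le C_M\ln^2(e+\hG^2+S)
\qquad\text{and}\qquad
\frac{\AAA_T}{\sqrt{1+\AAA_T}}\le C_V\ln(e+2\AAA_T).
\]
A square root outgrows every power of the logarithm, so in each case $\AAA_T$ is bounded by a constant independent of $T$. The rate follows from $\frac1T\sum_{t=1}^T\|\nabla_t\|\le\sqrt{\AAA_T/T}$. \qed

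\end{document}
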